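# A LOGARITHMIC-QUADRATIC PROXIMAL METHOD WITH OPTIMAL DETERMINISTIC EVALUATION COMPLEXITY IN EVERY DIMENSION FOR MONOTONE LIPSCHITZ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear complementarity problems in $\mathbb R^n$ whose mapping $F$ is monotone and $L$-Lipschitz, with $L$ known, and which have a solution within distance $R$ of the starting point. This class contains the co-coercive problems for which Bnouhachem, Noor, Khalfaoui and Sheng proved the convergence of a logarithmic-quadratic proximal (LQP) method. We prove two results. First, we give an LQP method that converges to a solution and, without knowing $R$ or $\varepsilon$, reduces the natural residual to $\varepsilon$ in
$$O\Big(1+n\log\Big(1+\frac{LR}{n\varepsilon}\Big)\Big)$$
evaluations of $F$. This improves on the minimum of the known bounds $O(LR/\varepsilon)$ and $O(n\log(LR/\varepsilon))$. Second, for every $n$ and every $\varepsilon<LR/46$, no deterministic method has a better worst case by more than an absolute constant factor, even on co-coercive problems. Only evaluations of $F$ are counted; the method also computes centroids of polyhedra.

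**Keywords:** Nonlinear complementarity problems, Co-coercive operator, Logarithmic-quadratic proximal method, Oracle complexity.

**AMS Classification:** 90C33, 65K15, 68Q25.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] replaces (1.1) by a sequence of equations with positive solutions. Prediction-correction versions, which solve these equations only roughly, were developed in [10, 26] and extended to pseudomonotone problems in [3]. Bnouhachem, Noor, Khalfaoui and Sheng [4] introduced a further version. Their main result, [4, Theorem 4.2], states that it converges when $F$ is co-coercive and (1.1) is solvable. It gives no rate.

Two kinds of rates are known for other methods. Let $L$ be the Lipschitz constant, or the inverse of the modulus of co-coercivity. Let $R$ be the distance from the starting point to the solution set, and $\varepsilon$ the required residual.

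Anchored methods need $O(LR/\varepsilon)$ evaluations of $F$. See [17] for nonexpansive mappings, [27, 14] for monotone equations, and Sun, Zhang and Zhao [25] for a recent constrained version with convergent iterates. This order is optimal when the dimension is at least of order $LR/\varepsilon$ [21, 22].

Cutting-plane methods find approximate fixed points of nonexpansive mappings, and hence solve co-coercive problems, in $O(n\log(LR/\varepsilon))$ evaluations [11, 5]. Related results for variational inequalities are in [19, 1].

As far as we know, the true complexity between these regimes has not been determined. The usual hard examples cannot settle it. An affine mapping is identified by $n+1$ evaluations, and for gradients of convex functions $O(\sqrt{LR/\varepsilon})$ evaluations suffice [13]. Thus neither class gives a lower bound of larger order than $n$ when $n\le LR/\varepsilon\le n^2$.

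In this paper we show that, for deterministic methods and $\varepsilon<LR/46$, the complexity is
$$\Theta\Big(n\log\Big(1+\frac{LR}{n\varepsilon}\Big)\Big), \tag{1.2}$$
with absolute constants, in every dimension. The upper bound (Theorem 4.2) is attained by a convergent LQP method. It requires only that $F$ be monotone and $L$-Lipschitz, that $L$ be known, and that (1.1) be solvable. The lower bound (Theorem 5.4) holds already for co-coercive mappings.

The gain over the better of the two earlier bounds is at most logarithmic in $n$, but it is unbounded. For $LR/\varepsilon=n\log n$, both earlier bounds have order $n\log n$, whereas (1.2) has order $n\log\log n$. The lower bound shows that nothing further can be gained. We count evaluations of $F$ only, and make no claim about arithmetic cost or randomized methods.

## 2. Preliminaries

We first fix the notation and collect the tools used later. Norms are Euclidean and logarithms are natural. Inequalities, minima and inverses of vectors are taken componentwise. The projection $P$ onto $\mathbb R^n_+$ is nonexpansive and satisfies
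$$\langle v-Pv,\,u-Pv\rangle\le0\qquad(v\in\mathbb R^n,\ u\ge0). \tag{2.1}$$

**2.1. Definition.** The mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\ge0$. It is *co-coercive with modulus* $1/L$ if this inner product is at least $\|F(x)-F(y)\|^2/L$. The *natural residual* at $x\ge0$ is
$$r(x)=\|\min\{Lx,F(x)\}\|.$$

A co-coercive mapping with modulus $1/L$ is monotone and $L$-Lipschitz. The residual vanishes exactly on the solution set $\Omega^*$ of (1.1). The stopping measure of [4] satisfies $\|\min\{x,F(x)\}\|_\infty\le\max\{1,1/L\}\,r(x)$.

We quote four classical results.

**2.2. Lemma.**

(a) (Grünbaum [9]; see [18] for this form.) *If a probability measure on $\mathbb R^n$ has a log-concave density, then every closed half-space containing its centroid has measure at least $1/e$.*

(b) (Šidák [23].) *If $(Z_1,\dots,Z_M)$ is a centred Gaussian vector and $c>0$, then $\Pr(|Z_t|\le c\text{ for all }t)\ge\prod_t\Pr(|Z_t|\le c)$.*

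(c) (Kirszbraun [12].) *A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

(d) (Minimax theorem [24].) *For finitely many continuous concave functions $q_i$ on $\mathbb R^n$, we have $\sup_y\min_iq_i(y)=\min_\lambda\sup_y\sum_i\lambda_iq_i(y)$, where $\lambda$ ranges over probability vectors.*

In the rest of this section and in Sections 3 and 4, $F$ is monotone and $L$-Lipschitz on $\mathbb R^n_+$, and $\Omega^*\neq\emptyset$.

For $y>0$, $Y=\operatorname{diag}(y)$, $m>0$ and $0<\mu<1$, define on the open orthant
$$\Phi(x)=m\big[x-(1-\mu)y-\mu Y^2x^{-1}\big],\qquad B=F+\Phi. \tag{2.2}$$
For $h>0$ and $w\in\mathbb R^n$, the equation $x+h\Phi(x)=w$ has exactly one positive solution $J_h(w)$, namely
$$J_h(w)_j=\frac{s_j+\sqrt{s_j^2+4(1+hm)hm\mu y_j^2}}{2(1+hm)},\qquad s=w+hm(1-\mu)y.$$

**2.3. Lemma.** *For $x,x'>0$ we have $\langle B(x)-B(x'),x-x'\rangle\ge m\|x-x'\|^2$. The mapping $B$ has exactly one zero $x_B$, and $\|x-x_B\|\le\|B(x)\|/m$ for all $x>0$.*

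*Proof.* Each $\Phi_j$ is a function of $x_j$ with derivative at least $m$. This gives the first inequality and shows that $J_h$ is $(1+hm)^{-1}$-Lipschitz. The mapping $I-hF$ is $\sqrt{1+h^2L^2}$-Lipschitz. Hence, for $h=m/L^2$, the composition $J_h\circ(I-hF)$ is a contraction of $\mathbb R^n_+$ into itself. Its fixed point is positive and is a zero of $B$. The other claims follow from the first inequality. □

## 3. The proposed method

Choose $x^0>0$, and for $k=0,1,\dots$ put
$$\kappa_k=n\big(e^{2^k/n}-1\big),\qquad \beta_k=\frac{\kappa_k}{L},\qquad \mu_k=\frac1{4\kappa_k}. \tag{3.1}$$
Then $\kappa_k\ge2^k\ge1$ and $\mu_k\le1/4$. Write $X_k=\operatorname{diag}(x^k)$. Iteration $k$ has two parts.

**Prediction step:** Find $\tilde x^k>0$ such that
$$\xi^k:=\beta_kF(\tilde x^k)+\tilde x^k-(1-\mu_k)x^k-\mu_kX_k^2(\tilde x^k)^{-1}\quad\text{satisfies}\quad\|\xi^k\|\le\tfrac17\|x^k-\tilde x^k\|. \tag{3.2}$$

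**Correction step:** Set
$$D^k=(1+\mu_k)(x^k-\tilde x^k)+\xi^k,\qquad x^{k+1}=\tfrac12x^k+\tfrac12P\big[x^k-\tfrac12D^k\big]. \tag{3.3}$$

**3.1. Remark.** Criterion (3.2) is the relative error criterion of [4], and (3.3) is a projection-type correction in the spirit of [10, 26, 4]. In [4] the parameters $\beta_k$ stay bounded and the predictor is a single explicit step. Here they grow rapidly, and the main task is to satisfy (3.2) with few evaluations.

Fix $k$. Let $B$ be given by (2.2) with $y=x^k$, $m=1/\beta_k$ and $\mu=\mu_k$, and write $\kappa=\kappa_k=L/m$. Then $\xi^k=B(\tilde x^k)/m$. The predictor is built from two procedures.

The first procedure and its analysis are the fixed-anchor case of [25, Algorithm 1 and Theorem 1], which builds on [27, 14]. We include the short proof.

**Procedure $\mathcal A(z,N)$.** Given $z\in\mathbb R^n$ and an integer $N\ge1$, put $h=1/L$, $x_0=z$ and $g_0=0$. For $i=1,\dots,N$ compute
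$$w_i=\frac{z+(i-1)x_{i-1}}{i},\qquad \hat x_i=P\Big[w_i-h\,\frac{i-1}{i}\,g_{i-1}\Big],$$
$$x_i=J_h\big(w_i-hF(\hat x_i)\big),\qquad g_i=B(x_i).$$
Return $x_N$.

**3.2. Lemma.** *Procedure $\mathcal A(z,N)$ uses $2N$ evaluations of $F$, and $\|B(x_N)\|\le2L\|z-x_B\|/N$.*

*Proof.* Let $e_i=F(\hat x_i)-F(x_i)$ and $\delta_i=g_i-\frac{i-1}{i}g_{i-1}$. Then $x_i=w_i-h(g_i+e_i)$. Since $P$ is nonexpansive and $x_i>0$,
$$\|e_i\|\le L\|\hat x_i-x_i\|\le\|\delta_i+e_i\|,\qquad\text{so}\qquad\langle\delta_i,e_i\rangle\ge-\tfrac12\|\delta_i\|^2.$$
The definition of $w_i$ gives
$$z-x_i=(i-1)(x_i-x_{i-1})+hi(g_i+e_i),\qquad z-x_{i-1}=i(x_i-x_{i-1})+hi(g_i+e_i).$$
Using the monotonicity of $B$, we obtain
$$\begin{aligned}
&i\langle g_i,z-x_i\rangle-(i-1)\langle g_{i-1},z-x_{i-1}\rangle\\
&\quad=i(i-1)\langle g_i-g_{i-1},x_i-x_{i-1}\rangle+hi^2\langle\delta_i,g_i+e_i\rangle\\
&\quad\ge hi^2\big(\langle\delta_i,g_i\rangle-\tfrac12\|\delta_i\|^2\big)
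=\tfrac h2\big(i^2\|g_i\|^2-(i-1)^2\|g_{i-1}\|^2\big).
\end{aligned}$$
Summation yields $\frac{hN}2\|g_N\|^2\le\langle g_N,z-x_N\rangle\le\langle g_N,z-x_B\rangle$, and the claim follows. □

The second procedure is used only when $K:=\kappa/n>1$. It is a centre-of-gravity method [15, 20] for a Gaussian measure. Such methods were analysed under a margin condition in [8], and the use of Lemma 2.2(b) for intersections of slabs is familiar from discrepancy theory [7]. What matters here is that the number of cuts depends on $\log K$ rather than on $\log\kappa$.

**Procedure $\mathcal C(x')$.** Given $x'>0$ with $B(x')$ known, put $\Delta=\|B(x')\|/m$, and return $x'$ if $\Delta=0$. Otherwise let $\gamma$ be the Gaussian measure with mean $x'$ and covariance $\sigma^2I$, where $\sigma=\Delta/\sqrt n$. Put
$$h=\frac1{2L},\qquad M=\lceil n(18+7\log K)\rceil,\qquad S_0=\mathbb R^n.$$
For $t=0,\dots,M-1$, let $z_t$ be the centroid of $\gamma$ restricted to $S_t$, and compute
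$$x_t=J_h\big(z_t-hF(Pz_t)\big),\qquad g_t=B(x_t),\qquad S_{t+1}=\{u\in S_t:\langle g_t,u-z_t\rangle\le0\}.$$
If some $g_t$ vanishes, return $x_t$ at once. Otherwise return the point nearest to $x'$ in the convex set
$$U=\{u:\ \langle g_t,x_t-u\rangle\ge m\|x_t-u\|^2\ \text{ for all }t<M\}.$$

**3.3. Lemma.** *Procedure $\mathcal C(x')$ is well defined and uses at most $2M$ evaluations of $F$. Its output $z$ satisfies $\|z-x_B\|\le\Delta/(32K^2)$.*

*Proof.* An early return gives $z=x_B$, so assume that none occurs. By the definition of $x_t$,
$$\|z_t-x_t-hg_t\|=h\|F(Pz_t)-F(x_t)\|\le\tfrac12\|z_t-x_t\|.$$
Squaring gives
$$\langle g_t,z_t-x_t\rangle\ge\frac{\|g_t\|^2}{4L}. \tag{3.4}$$
Lemma 2.3 shows that $x_B\in U$. Together with (3.4), it also shows that $x_B$ is interior to each $S_t$. So the centroids exist and $U$ is nonempty. By Lemma 2.2(a),
$$\gamma(S_M)\le(1-1/e)^M. \tag{3.5}$$

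Put $\varrho=\Delta/(32K^2)$ and suppose that $\|z-x_B\|>\varrho$. By convexity, $U$ contains a point $u$ with $\|u-x_B\|=\varrho$. For $\bar u=(u+x_B)/2$ we have
$$\langle g_t,x_t-\bar u\rangle\ge\frac m2\big(\|x_t-u\|^2+\|x_t-x_B\|^2\big)\ge\frac{m\varrho^2}4.$$
Adding (3.4), we get
$$\langle g_t,z_t-\bar u\rangle\ge\frac{\|g_t\|^2}{4L}+\frac{m\varrho^2}{4}\ge2s\|g_t\|,\qquad s:=\frac{\varrho}{4\sqrt\kappa}.$$
Hence $S_M$ contains $\bar u+Q$, where
$$Q=\{v:\ |\langle g_t,v\rangle|\le2s\|g_t\|\ \text{ for all }t<M\}.$$

Let $\gamma_\tau$ denote the centred Gaussian measure with covariance $\tau^2I$. The set $Q$ is symmetric, and $\|\bar u-x'\|\le2\Delta$ by Lemma 2.3. Averaging the density of $\gamma$ over the points $\bar u\pm v$ gives
$$\gamma(\bar u+Q)\ge e^{-\|\bar u-x'\|^2/(2\sigma^2)}\gamma_\sigma(Q)\ge e^{-2n}\gamma_\sigma(Q).$$
Since $\sigma/s=128K^{5/2}\ge1$, the density of $\gamma_\sigma$ is at least $(s/\sigma)^n$ times that of $\gamma_s$. By Lemma 2.2(b), $\gamma_s(Q)\ge0.95^M$. Comparison with (3.5) now yields
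$$(1-1/e)^M\ge e^{-2n}\big(128K^{5/2}\big)^{-n}\,0.95^M.$$
As $\log\frac{0.95}{1-1/e}>0.4$ and $2+\log128<7$, this implies $0.4M\le n(7+2.5\log K)$. That contradicts the choice of $M$. □

We define the predictor by
$$\tilde x^k=\begin{cases}\mathcal A\big(x^k,\lceil16\kappa\rceil\big),&\kappa\le n,\\[2pt] \mathcal A\big(\mathcal C(\mathcal A(x^k,n)),\,n\big),&\kappa>n.\end{cases} \tag{3.6}$$

**3.4. Theorem.** *The point (3.6) is positive and satisfies (3.2). It is computed, together with $F(\tilde x^k)$, in at most $75\,n\log(1+\kappa_k/n)=75\cdot2^k$ evaluations of $F$.*

*Proof.* Positivity follows from the formula for $J_h$. Let $\delta=\|x^k-x_B\|$. We first show that $\|B(\tilde x^k)\|\le m\delta/8$.

If $\kappa\le n$, this is Lemma 3.2. The cost is at most $34\kappa\le50\,n\log(1+\kappa/n)$.

If $\kappa>n$, Lemma 3.2 shows that the first call of $\mathcal A$ produces $\Delta\le2K\delta$. Lemmas 3.3 and 3.2 then give
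$$\|B(\tilde x^k)\|\le2Km\cdot\frac{2K\delta}{32K^2}=\frac{m\delta}8.$$
The cost is at most $4n+2M\le n(42+14\log K)\le75\,n\log(1+K)$.

In both cases $8\|\xi^k\|\le\delta$. By Lemma 2.3, $\delta\le\|x^k-\tilde x^k\|+\|\xi^k\|$, and (3.2) follows. □

## 4. Convergence analysis

We now estimate the progress of one iteration and deduce the main theorem. Write $d^k=x^k-\tilde x^k$. By (3.3), all the iterates $x^k$ are positive.

**4.1. Lemma.** *For every $x^*\in\Omega^*$,*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac16\|d^k\|^2, \tag{4.1}$$
$$r(\tilde x^k)\le\frac{2L}{\kappa_k}\|d^k\|. \tag{4.2}$$

*Proof.* We drop the index $k$. Define $\nu\ge0$ by $\nu_j=\mu d_j^2/\tilde x_j$. Expanding $d_j^2$ in this expression and using the definition of $\xi$, we find
$$\beta F(\tilde x)=D+\nu,\qquad\langle\nu,\tilde x\rangle=\mu\|d\|^2. \tag{4.3}$$
Moreover, $\|D\|\le(1+\frac14+\frac17)\|d\|\le1.4\|d\|$.

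Monotonicity and (1.1) give $\langle F(\tilde x),\tilde x-x^*\rangle\ge0$. Since $\langle\nu,x^*\rangle\ge0$, it follows from (4.3) that $\langle D,\tilde x-x^*\rangle\ge-\mu\|d\|^2$. Hence
$$\langle D,x-x^*\rangle\ge\langle D,d\rangle-\mu\|d\|^2=\|d\|^2+\langle\xi,d\rangle\ge\tfrac67\|d\|^2.$$
Consequently
$$\|P[x-\tfrac12D]-x^*\|^2\le\|x-x^*\|^2-\big(\tfrac67-0.49\big)\|d\|^2\le\|x-x^*\|^2-\tfrac13\|d\|^2.$$
The convexity of $\|\cdot\|^2$ gives (4.1).

Next, by (4.3) and $\mu=1/(4L\beta)$,
$$|\min\{L\tilde x_j,F_j(\tilde x)\}|\le\frac{|D_j|}\beta+\min\Big\{L\tilde x_j,\frac{\nu_j}\beta\Big\}\le\frac{|D_j|}\beta+\sqrt{\frac{L\tilde x_j\nu_j}\beta}=\frac{|D_j|+|d_j|/2}\beta.$$
Taking norms proves (4.2). □

**4.2. Theorem.** *Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n_+$, and let $\Omega^*\ne\emptyset$. For $x^0>0$ put $R=\operatorname{dist}(x^0,\Omega^*)$. The method (3.1), (3.6), (3.3) has the following properties.*

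(i) *The positive sequences $\{x^k\}$ and $\{\tilde x^k\}$ converge to the same solution of (1.1).*

(ii) *For $N\ge150$, the last predictor $\tilde x$ completed within $N$ evaluations of $F$ satisfies*
$$r(\tilde x)\le\frac{5LR}{n\big(e^{N/(300n)}-1\big)}.$$

(iii) *For every $\varepsilon>0$, a predictor with residual at most $\varepsilon$ is found within*
$$\max\Big\{150,\ 300\,n\log\Big(1+\frac{5LR}{n\varepsilon}\Big)\Big\}$$
*evaluations of $F$.*

*Proof.* By (4.1), the sequence $\{x^k\}$ is bounded and $\sum_k\|d^k\|^2\le6R^2$. Thus $d^k\to0$, and (4.2) gives
$$r(\tilde x^k)\le\frac{5LR}{\kappa_k}\to0. \tag{4.4}$$
By continuity, any cluster point $x^\infty$ of $\{x^k\}$ belongs to $\Omega^*$. Applying (4.1) with $x^*=x^\infty$ shows that $x^k\to x^\infty$. This proves (i).

By Theorem 3.4, iterations $0,\dots,k$ use fewer than $150\cdot2^k$ evaluations. The largest $k$ with $150\cdot2^k\le N$ satisfies $2^k>N/300$. Since $\kappa_k$ is increasing, (ii) follows from (4.4).

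For (iii), take the smallest $k\ge0$ with $2^k\ge n\log(1+5LR/(n\varepsilon))$. Then $\kappa_k\ge5LR/\varepsilon$, and $150\cdot2^k$ is at most the stated number. □

**4.3. Remark.** The theorem applies under the hypotheses on $F$ in [4], with $L$ the inverse of the modulus of co-coercivity. The bound in (ii) never exceeds $1500LR/N$. It also decays geometrically in $N$, although neither strong monotonicity nor an error bound is assumed.

With a stopping test added, the complete algorithm reads as follows.

**Step 0.** Choose $x^0>0$ and $\varepsilon>0$, and set $k=0$.

**Step 1.** Compute $\kappa_k,\beta_k,\mu_k$ from (3.1).

**Step 2.** (Prediction) Compute $\tilde x^k$ from (3.6). If $r(\tilde x^k)\le\varepsilon$, return $\tilde x^k$.

**Step 3.** (Correction) Compute $x^{k+1}$ from (3.3), increase $k$ by one, and return to Step 1.

## 5. A matching lower bound

A *deterministic method with $N$ evaluations* is given $n,L,R$ and $x^0$. It chooses $N$ points one after another and receives the value of $F$ at each. It then outputs a point of $\mathbb R^n_+$. Each choice may be an arbitrary function of the earlier information. We treat the output as query number $N+1$.

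We build $F$ while the method runs, in the manner of a resisting oracle [20]. In the constructions we take $L=1$; multiplying $F$ by $L$ gives the general case. An answer $g_s$ to a query $x_s$ is recorded as the pair $(y_s,g_s)$, where $y_s=x_s-g_s$. We call a family of pairs *monotone* if
$$\langle g_s-g_t,\,y_s-y_t\rangle\ge0\qquad\text{for all }s,t.$$
This says that $y_s+g_s\mapsto y_s-g_s$ is a well-defined nonexpansive mapping. By Lemma 2.2(c), it extends to a nonexpansive mapping $T$ of $\mathbb R^n$. Then $F=(I-T)/2$ is co-coercive with modulus $1$, and $F(x_s)=g_s$. So it suffices to keep the pairs monotone.

### 5.1. Two auxiliary results

Given an integer $\ell\ge1$, a number $\rho>0$ and a point $c\in\mathbb R^n$, put
$$\varphi(y,g)=\Big(\rho^2+\|g\|^2+\frac{\|y-c\|^2}{\ell}\Big)^{1/2}. \tag{5.1}$$
The first lemma answers a query so that a tentative solution $z'$ remains compatible with the answer, with room to spare. It is a quantitative variant of the extension argument for monotone sets [6].

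**5.1. Lemma.** *Let $(y_s,g_s)$ be a finite monotone family, and let $x_s=y_s+g_s$. Let $x,z,v\in\mathbb R^n$ and $z'=z+v$ satisfy*
$$\|v\|=\rho,\qquad\langle v,z-x\rangle=0,\qquad\|z'-c\|^2\le\ell\rho^2.$$
*Suppose that, for every $s$,*
$$e_s:=\langle g_s,y_s-z'\rangle-\frac\rho{16}\varphi(y_s,g_s)\ \ge\ \frac14\langle x-x_s,v\rangle. \tag{5.2}$$
*Then there is a pair $(y,g)$ with $y+g=x$ that keeps the family monotone and satisfies $\langle g,y-z'\rangle\ge\frac\rho{16}\varphi(y,g)$.*

*Proof.* With $g=x-y$, consider
$$q_s(y)=\langle g-g_s,y-y_s\rangle,\qquad q_*(y)=\langle g,y-z'\rangle-\frac\rho{16}\varphi(y,g).$$
These functions are continuous and concave, and they tend to $-\infty$ as $\|y\|\to\infty$. Hence their minimum attains its supremum. By Lemma 2.2(d), it suffices to find, for each probability vector $(\lambda_s,\lambda_*)$, a point $y$ at which
$$q:=\sum_s\lambda_sq_s(y)+\lambda_*q_*(y)\ge0.$$

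Put $(y_*,g_*)=(z',0)$, and let $i,i'$ range over the indices $s$ and $*$. Define
$$\bar y=\sum_i\lambda_iy_i,\qquad\bar g=\sum_i\lambda_ig_i,\qquad w=x-\bar y-\bar g,$$
and take $y=\bar y+w/2$, so that $g=\bar g+w/2$. Then
$$\begin{aligned}
\sum_i\lambda_i\langle g-g_i,y-y_i\rangle&=\frac{\|w\|^2}4+\frac12\sum_{i,i'}\lambda_i\lambda_{i'}\langle g_i-g_{i'},y_i-y_{i'}\rangle\\
&\ge\frac{\|w\|^2}4+\lambda_*\sum_s\lambda_s\langle g_s,y_s-z'\rangle.
\end{aligned}$$
The function $\varphi$ is the norm of an affine mapping, and $\varphi(z',0)\le\sqrt2\rho$. Therefore
$$\varphi(y,g)\le\sum_s\lambda_s\varphi(y_s,g_s)+\sqrt2\,\lambda_*\rho+\frac{\|w\|}{\sqrt2}.$$
We combine these two estimates with
$$\frac{\lambda_*\rho\|w\|}{16\sqrt2}\le\frac{\|w\|^2}8+\frac{\lambda_*^2\rho^2}{256},\qquad\frac{\sqrt2}{16}+\frac1{256}<\frac18.$$
The result is
$$q\ge\frac{\|w\|^2-\lambda_*^2\rho^2}8+\lambda_*\sum_s\lambda_se_s.$$
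Finally, $-w=\sum_s\lambda_s(x_s-x)+\lambda_*(z-x)+\lambda_*v$, so
$$\|w\|^2\ge-2\lambda_*\langle w,v\rangle-\lambda_*^2\rho^2=\lambda_*^2\rho^2+2\lambda_*\sum_s\lambda_s\langle x_s-x,v\rangle.$$
Now (5.2) gives $q\ge0$. □

In high dimension one could take $v$ orthogonal to all the data. In dimension $n$ this fails after about $n$ queries, and the next lemma provides a substitute. The devices of avoiding leading eigenvectors and of freezing nearly tight constraints, used here and in Proposition 5.3, come from discrepancy algorithms; see [16] and its references.

**5.2. Lemma.** *Let finitely many vectors $b_s\in\mathbb R^n$ satisfy $\sum_s\|b_s\|^2\le\ell^2/\rho^2$, and let $E$ be a subspace of dimension at least $2\ell$. Then some $v\in E$ satisfies $\|v\|=\rho$ and $|\langle b_s,v\rangle|\le1$ for all $s$.*

*Proof.* Let $E'$ consist of the vectors of $E$ orthogonal to $\ell$ leading eigenvectors of $\sum_sb_sb_s^T$. Then $\dim E'\ge\ell$. The remaining eigenvalues are at most the trace divided by $\ell$, so
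$$\sum_s\langle b_s,v\rangle^2\le\ell\|v\|^2/\rho^2\qquad(v\in E').$$
Consider the polyhedron $\{v\in E':|\langle b_s,v\rangle|\le1\text{ for all }s\}$, which is convex and contains $0$. If it is unbounded, we are done. Otherwise it has a vertex $v$, at which $|\langle b_s,v\rangle|=1$ for at least $\ell$ indices. The displayed inequality gives $\|v\|\ge\rho$, and we scale $v$ down. □

### 5.2. The construction

**5.3. Proposition.** *Let $\ell$ be an integer with $1\le\ell\le n/6$, and let $x^0=(R,\dots,R)^T$ with $R>0$. For every deterministic method with $N\ge0$ evaluations there is a mapping $F$, co-coercive with modulus $1/L$, such that $\operatorname{dist}(x^0,\Omega^*)\le R$ and the output $x$ satisfies*
$$r(x)\ge\frac{LR}{46\,\ell}\,400^{-\lfloor N/\ell\rfloor}.$$

*Proof.* Take $L=1$. Divide the queries into phases $j=0,1,\dots$ of $\ell$ queries each, so that the output belongs to phase $\lfloor N/\ell\rfloor$. We maintain a point $z$, initially $x^0$. In phase $j$, let $c$ be the value of $z$ at the start of the phase, let
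$$\rho=\rho_j=\frac{R}{2\sqrt\ell}\,400^{-j},$$
and define $\varphi$ by (5.1). Pairs from earlier phases are called *old*.

*The start of a phase.* Our induction hypothesis is that the pairs form a monotone family, and that an old pair from phase $j'<j$ satisfies
$$\sigma_s:=\langle g_s,y_s-c\rangle\ge100^{\,j-j'}\frac\rho{16}\varphi(y_s,g_s). \tag{5.3}$$
For $j=0$ there is nothing to assume. For the old pairs define
$$a_s=\frac{g_s}{\sigma_s},\qquad b_s=\frac{x_s-c}{\sigma_s},\qquad A=\sum_sa_sa_s^T.$$
We have $\|g_s\|\le\varphi(y_s,g_s)$ and $\|x_s-c\|\le\sqrt{2\ell}\,\varphi(y_s,g_s)$. Also, the sum of $100^{-2(j-j')}$ over all old pairs is at most $\ell/9999$. Thus (5.3) gives
$$\|a_s\|\le\frac1{4\rho},\qquad\operatorname{tr}A\le\frac{256\,\ell}{9999\rho^2}\le\frac\ell{32\rho^2},\qquad\sum_s\|b_s\|^2\le\frac{512\,\ell^2}{9999\rho^2}\le\frac{\ell^2}{\rho^2}. \tag{5.4}$$

*Within a phase.* We arrange that, after $i$ queries of the phase:

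(a) all the pairs form a monotone family;

(b) $\|z-c\|^2=i\rho^2$ and $\langle z-c,A(z-c)\rangle\le i/32$;

(c) $|\langle a_s,z-c\rangle|\le1/2$ for every old pair;

(d) $\langle g_s,y_s-z\rangle\ge\frac\rho{16}\varphi(y_s,g_s)$ for every pair of the current phase.

These hold for $i=0$. Suppose that they hold for some $i<\ell$, and let $x$ be the next query. Call an old pair *critical* if $|\langle a_s,z-c\rangle|\ge1/4$. By (b), there are at most $i/2\le\ell-1$ critical pairs. Let $E$ be the orthogonal complement of the following vectors:

- $g_s$ and $x_s-c$, for the $i$ pairs of the current phase;
- $x-c$, $z-c$ and $A(z-c)$;
- $\ell$ leading eigenvectors of $A$;
- $a_s$, for the critical pairs.

There are at most $2(\ell-1)+3+\ell+(\ell-1)=4\ell$ of these vectors, so $\dim E\ge2\ell$. Choose $v\in E$ by Lemma 5.2, and put $z'=z+v$.

By (5.4), $\langle v,Av\rangle\le\rho^2\operatorname{tr}A/\ell\le1/32$. Since $v$ is orthogonal to $z-c$ and $A(z-c)$, property (b) holds for $z'$ and $i+1$.

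The number $\langle a_s,z-c\rangle$ is unchanged for critical pairs, and changes by at most $1/4$ for the other old pairs. So (c) holds for $z'$. Property (d) persists for the existing pairs of the phase, because $v\perp g_s$.

We check the hypotheses of Lemma 5.1. Clearly $\langle v,z-x\rangle=0$ and $\|z'-c\|^2\le\ell\rho^2$. For a pair of the current phase, $e_s\ge0=\langle x-x_s,v\rangle$. For an old pair, (c) gives
$$\langle g_s,y_s-z'\rangle=\sigma_s\big(1-\langle a_s,z'-c\rangle\big)\ge\sigma_s/2. \tag{5.5}$$
Hence, by (5.3),
$$e_s\ge\frac{\sigma_s}2-\frac{\sigma_s}{100}\ge\frac{\sigma_s}4\,|\langle b_s,v\rangle|=\frac14|\langle x-x_s,v\rangle|.$$
Lemma 5.1 now supplies a pair $(y,g)$. We answer $g$ and replace $z$ by $z'$. Properties (a)–(d) then hold with $i+1$ in place of $i$.

*Passing to the next phase.* The new parameters are $c'=z$ and $\rho'=\rho/400$, and $\|c'-c\|^2=\ell\rho^2$. The new function (5.1) satisfies
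$$\varphi'(y,g)^2\le\rho^2+\|g\|^2+\frac{2\|y-c\|^2}{\ell}+2\rho^2\le4\varphi(y,g)^2.$$
Thus $\rho'\varphi'\le\rho\varphi/200$. Together with (5.5) for the old pairs and (d) for the others, this proves (5.3) for phase $j+1$.

*Conclusion.* After query $N+1$, (d) and (5.5) show that the family stays monotone when $(z,0)$ is added. So there is a mapping $F$, co-coercive with modulus $1$, that agrees with all the answers and has $F(z)=0$. When run on $F$, the method makes exactly the queries considered above. Moreover,
$$\|z-x^0\|\le\sum_j\sqrt\ell\,\rho_j\le R.$$
Hence $z\ge0$ and $z\in\Omega^*$.

Let $(y,g)$ be the pair belonging to the output $x$, and put $p=\min\{x,g\}$. Then $P[x-g]=x-p=y+g-p$. By (2.1), $\langle g-p,\,y-z+g-p\rangle\le0$, and therefore
$$\langle g,y-z\rangle\le\langle p,y-z\rangle\le r(x)\,\|y-z\|.$$
With the parameters of the last phase, (b) and (d) give
$$\|y-z\|\le\|y-c\|+\sqrt\ell\rho\le\sqrt{2\ell}\,\varphi(y,g),\qquad\langle g,y-z\rangle\ge\frac\rho{16}\varphi(y,g).$$
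It follows that
$$r(x)\ge\frac{\rho}{16\sqrt{2\ell}}=\frac{R}{32\sqrt2\,\ell}\,400^{-\lfloor N/\ell\rfloor}.$$
Since $32\sqrt2<46$, the proof is complete. □

**5.4. Theorem.** *Let $n\ge1$, $L,R>0$ and $x^0=(R,\dots,R)^T$. For every deterministic method with $N\ge0$ evaluations there is a mapping $F$, co-coercive with modulus $1/L$, such that $\operatorname{dist}(x^0,\Omega^*)\le R$ and the output $x$ satisfies*
$$r(x)\ge\frac{LR}{n\big(e^{100(N+1)/n}-1\big)}. \tag{5.6}$$
*If $N=0$, one can also achieve $r(x)\ge LR/46$.*

*Proof.* Let $n\ge6$ and $\ell_0=\lfloor n/6\rfloor$, so that $n/11\le\ell_0\le n/6$.

If $N<\ell_0$, Proposition 5.3 with $\ell=N+1$ gives $r(x)\ge LR/(46(N+1))$. This implies both claims.

If $N\ge\ell_0$, take $\ell=\ell_0$ and put $t=(N+1)/n\ge1/11$. Then $e^{34t}\ge9$, and
$$46\,\ell\cdot400^{N/\ell}\le8n\,e^{66t}\le n(e^{100t}-1).$$
This proves (5.6).

For $n\le5$ we use bisection, again with $L=1$. We construct $F(x)=(f(x_1),0,\dots,0)^T$ with $f$ nondecreasing and $1$-Lipschitz; such an $F$ is co-coercive with modulus $1$. We keep an interval $(p-b,p+b)$ outside which $f$ is already defined, with $f(p\pm b)=\pm b/4$. Initially $p=b=R$, and $f$ is constant on each side of the interval.

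At a query, choose one of the two open intervals with centre $p\pm b/2$ and radius $b/4$ that misses its first coordinate. Give $f$ the values $-b/16$ and $b/16$ at the left and right endpoints. Interpolate linearly on the two gaps, where the slopes lie in $[0,3/4]$, and answer the query. After $N+1$ queries, $b=4^{-N-1}R$, and we complete $f$ linearly.

Then $(p,R,\dots,R)^T$ is a solution within distance $R$ of $x^0$. The output $x$ satisfies either $f(x_1)\le-b/4$, or both $f(x_1)\ge b/4$ and $x_1\ge p+b\ge b$. Hence $r(x)\ge4^{-N-2}R$, which implies both claims for $n\le5$. □

Let $\mathcal N$ be the least $N$ for which some deterministic method with $N$ evaluations guarantees $r(x)\le\varepsilon$. The guarantee is required for all $x^0>0$ and all $F$ in a given class with $\operatorname{dist}(x^0,\Omega^*)\le R$.

**5.5. Corollary.** *Let $n\ge1$ and $0<\varepsilon<LR/46$. For the class of co-coercive mappings with modulus $1/L$, and also for the class of monotone $L$-Lipschitz mappings,*
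$$\frac n{200}\log\Big(1+\frac{LR}{n\varepsilon}\Big)\le\mathcal N\le1500\,n\log\Big(1+\frac{LR}{n\varepsilon}\Big).$$

*Proof.* Write $\Lambda=n\log(1+LR/(n\varepsilon))$. Theorem 5.4 gives $\mathcal N\ge1$ and $\mathcal N+1\ge\Lambda/100$, hence $\mathcal N\ge\Lambda/200$. By Bernoulli's inequality, $\Lambda\ge\log(1+LR/\varepsilon)>1$ and $\log(1+5t)\le5\log(1+t)$ for $t\ge0$. The upper bound therefore follows from Theorem 4.2(iii). □

## 6. Concluding remarks and outlook

Theorem 4.2 replaces the co-coercivity assumed in [4] by monotonicity and Lipschitz continuity, and adds a rate to the convergence of the iterates. By Corollary 5.5, the resulting number of evaluations is optimal among deterministic methods, up to an absolute constant, in every dimension. The corollary also shows that co-coercivity brings no more than a constant-factor saving in the worst case.

The result concerns information rather than running time. When $\kappa_k>n$, the predictor requires Gaussian centroids of polyhedra, which are expensive to compute, and we report no numerical experiments. It would be useful to attain (1.2) with cheap linear algebra per evaluation. It also remains to decide whether the lower bound holds for randomized methods, since our construction depends on the queries actually made.
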